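\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,mathpazo}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Rp}{\mathbb{R}_+}

\begin{document}

\title{Obvious manipulations, consistency, and the convex domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a divisible commodity is shared among agents with single-peaked preferences, \emph{efficiency}, the \emph{equal division guarantee}, \emph{consistency}, and \emph{non-obvious manipulability} single out the uniform rule. We determine how far this result extends among domains of continuous or single-peaked preferences that contain a continuous single-peaked preference for each peak. With at least three potential agents, the four properties are compatible if and only if every preference in the domain is convex. In that case, with infinitely many potential agents, they characterize the consistent selections from a maximin extension of the uniform rule. No finite population suffices for this characterization on the full convex domain: with any finite number of potential agents greater than two, the largest fraction of the maximin level that the properties secure under excess demand is exactly one half.

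\bigskip
\noindent \emph{JEL classification:} D51, D63, D71.

\bigskip
\noindent \emph{Keywords:} obvious manipulations, consistency, maximal domain, convex preferences, uniform rule.
\end{abstract}

\section{Introduction}

Suppose that a group of agents must share an amount of a divisible commodity, none of which can be thrown away. When preferences are single-peaked, the leading solution is the \emph{uniform rule} \citep{sprumont}. \citet{ab24} prove that no other rule is efficient, consistent, non-obviously manipulable in the sense of \citet{troyan}, and meets the \emph{equal division guarantee}, which grants an equal share to anyone whose ideal is an equal share.

All four properties make sense without single-peakedness, and there are good reasons to go beyond it. An agent may have no use for additional units until there are enough to start another task, which produces intervals of indifference. An agent facing a fixed cost may rank an intermediate amount below both a smaller and a larger one, which produces a valley. We ask which of these preferences the four properties can accommodate, and what the properties then imply.

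For related lists of properties, the known limit is the single-plateaued domain, where an interval of indifference can occur only at the top. This domain is maximal for strategy-proofness, efficiency, and symmetry \citep{ching,mizobuchi}. It is also maximal for non-obvious manipulability, efficiency, the equal division guarantee, and own-peak-onliness \citep[Theorem 3]{ab23}. On general preferences, \citet{ab25} obtain further impossibilities, each of which assumes own-peak-onliness or strategy-proofness.\footnote{See also \citet{masso}, \citet{roy}, and \citet{chatterji} on domains for strategy-proof division.} The characterization of \citet{ab24} makes neither assumption, so these results do not locate its limit.

In this note, we show that the limit is the larger domain of \emph{convex} preferences. We consider domains whose members are continuous or single-peaked and that are \emph{rich}: each amount is the peak of some continuous single-peaked preference in the domain. We assume at least three potential agents. Theorem \ref{maximal} says that the four properties are compatible exactly when all preferences in the domain are convex. Any pattern of indifference intervals can be accommodated, whereas one preference with one valley, however shallow, leaves no rule.

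The characterization also extends to this limit. Under excess demand, let $\lambda$ be the largest number such that some allocation makes every agent at least as well off as a free choice from $[0,\lambda]$. Call an efficient allocation that does so \emph{uniform}, and treat excess supply symmetrically. Theorem \ref{charact} says that, on a rich convex domain with infinitely many potential agents, the four properties characterize the consistent selections of uniform allocations. Once the domain goes beyond single-plateaued preferences, all these rules are manipulable (Corollary \ref{cor}). The weakening of strategy-proofness, which admits no new rule in \citet{ab24}, is thus what allows any rule to exist there.

Finally, we bound what can be obtained from a finite population. The proof of \citet{ab24} brings an unbounded number of auxiliary agents into the economy. For single-peaked preferences this can be avoided, in line with the finite-population versions that \citet{dagan} gives of the characterizations of \citet{thomson}. For convex preferences it cannot. Theorem \ref{half} says that, with $M\geq 3$ potential agents, the four properties secure the level $\lambda/2$ under excess demand, and that on the full convex domain no larger fraction of $\lambda$ is secured for any finite $M$.

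The convex domain has appeared before as a maximal domain, for bribe-proofness and symmetry \citep{wakayama}. The rules involved are necessarily different, since no rule on that domain satisfying our properties is symmetric (Corollary \ref{cor}). The rule we construct applies the idea of egalitarian equivalence of \citet{pazner} to intervals of amounts.

\section{Preliminaries}

Let $\A\subseteq\mathbb{N}$ be the set of \textbf{potential agents}, with $\A=\mathbb{N}$ or $\A=\{1,\dots,M\}$ for some $M\geq 3$. A preference is a complete and transitive relation $R_i$ on $\Rp$, with strict part $P_i$ and indifference $I_i$. It is \textbf{single-peaked} if it is strictly increasing up to some amount $p(R_i)$ and strictly decreasing from there on. As in \citet{ab24}, single-peaked preferences need not be continuous.

A \textbf{domain} is a set $\D$ of preferences, each of which is continuous or single-peaked. It is \textbf{rich} if, for each $q\in\Rp$, it contains a continuous single-peaked preference with peak $q$. We fix one such preference and denote it by $R^q$. For instance, any domain containing the preferences represented by $-|y-q|$, for $q\in\Rp$, is rich.

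An \textbf{economy} is a pair $(R,\Omega)$ with $R\in\D^N$ and $\Omega>0$, where $N\subseteq\A$ is finite and nonempty. We write $n=|N|$. An \textbf{allocation} is a vector $x\in\Rp^N$ whose coordinates add up to $\Omega$, and a \textbf{rule} $\varphi$ on $\D$ selects an allocation for each economy. We study the following properties.

\medskip
\noindent\textbf{Efficiency:} No allocation makes every agent at least as well off as $\varphi(R,\Omega)$ and some agent better off.

\medskip
\noindent\textbf{Equal division guarantee:} If $\frac{\Omega}{n}$ is a best amount for $R_i$, then $\varphi_i(R,\Omega)\,I_i\,\frac{\Omega}{n}$.

\medskip
\noindent\textbf{Consistency:} If $x=\varphi(R,\Omega)$, $N'\subseteq N$, and $\sum_{j\in N'}x_j>0$, then $\varphi(R_{N'},\sum_{j\in N'}x_j)=x_{N'}$. \textbf{Bilateral consistency} requires this only when $|N'|=2$.

\medskip
Given $N$, $i\in N$, and $\Omega$, the \textbf{option set} of $R_i$ is
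$$O^\varphi(R_i,\Omega)=\{\varphi_i(R_i,R_{-i},\Omega): R_{-i}\in\D^{N\setminus\{i\}}\}.$$
A report $R_i'\in\D$ is a \textbf{manipulation} at $(R_i,\Omega)$ if $\varphi_i(R_i',R_{-i},\Omega)\,P_i\,\varphi_i(R_i,R_{-i},\Omega)$ for some $R_{-i}$. The manipulation is \textbf{obvious} if, for each $y'\in O^\varphi(R_i',\Omega)$, some $y\in O^\varphi(R_i,\Omega)$ satisfies $y'\,P_i\,y$. A rule without manipulations is \textbf{strategy-proof}.

\medskip
\noindent\textbf{Non-obvious manipulability:} There is no obvious manipulation, for any $N$, $i$, $R_i$, and $\Omega$.

\medskip
We refer to \emph{efficiency}, the \emph{equal division guarantee}, \emph{consistency}, and \emph{non-obvious manipulability} as \textbf{the four properties}. Two others play an auxiliary role. A rule meets the \textbf{equal division lower bound} if $\varphi_i(R,\Omega)\,R_i\,\frac{\Omega}{n}$ for each economy and each agent. It is \textbf{symmetric} if $R_i=R_j$ implies $\varphi_i(R,\Omega)\,I_i\,\varphi_j(R,\Omega)$.

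Preference $R_i$ is \textbf{convex} if $a<d<b$ implies $d\,R_i\,a$ or $d\,R_i\,b$. Let $\C$, the \textbf{convex domain}, consist of the continuous convex preferences and the single-peaked ones, which are also convex. The best amounts for $R_i\in\C$ form a closed interval. Denote its endpoints by $\alpha_i\leq\beta_i\leq\infty$, and set $\alpha_i=\beta_i=\infty$ if it is empty. All intervals below are subsets of $\Rp$. By convexity, $R_i$ is weakly increasing on $[0,\alpha_i]$ and weakly decreasing on $[\beta_i,\infty)$.\footnote{This includes the case with no best amount. If $a<d$ and $a\,P_i\,d$, then $d\,R_i\,b$ for each $b>d$, so a best amount in $[0,d]$ is best overall.} It is \textbf{single-plateaued} if both monotonicities are strict.

An economy with preferences in $\C$ has \textbf{excess demand} if $\sum_i\alpha_i>\Omega$, has \textbf{excess supply} if $\sum_i\beta_i<\Omega$, and is \textbf{balanced} otherwise. In a balanced economy, the efficient allocations are those that give everyone a best amount. In any economy with preferences in $\C$,
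\begin{equation}\label{sides}
\text{if $x$ is efficient, there are no $i,j$ with $x_i<\alpha_i$ and $x_j>\beta_j$.}
\end{equation}
Otherwise, transferring $\min\{\alpha_i-x_i,\,x_j-\beta_j\}$ from $j$ to $i$ would hurt neither and bring one of them to a best amount.

Say that allocation $x$ \textbf{covers} a set $B\subseteq\Rp$ if $x_i\,R_i\,y$ for each $i\in N$ and each $y\in B$. For an economy with preferences in $\C$, let
$$B(R,\Omega)=\begin{cases}
[0,\lambda] & \text{under excess demand,}\\
[\lambda,\infty) & \text{under excess supply,}\\
\Rp & \text{if the economy is balanced,}
\end{cases}$$
where $\lambda=\lambda(R,\Omega)\geq 0$ is chosen so that the interval is the largest one of its form that some allocation covers. Lemma \ref{lex} shows that this number exists.

\medskip
\noindent\textbf{Uniform allocation:} An efficient allocation that covers $B(R,\Omega)$.

\begin{remark}\label{plateau}
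Suppose preferences are single-plateaued. Under excess demand, an efficient allocation has $x_i\leq\alpha_i$ for each $i$, and it covers $[0,c]$ if and only if $x_i\geq\min\{\alpha_i,c\}$ for each $i$. The only uniform allocation is therefore given by $x_i=\min\{\alpha_i,\lambda\}$. Under excess supply, it is given by $x_i=\max\{\beta_i,\lambda\}$. For single-peaked preferences, this is the uniform rule.
\end{remark}

To select among uniform allocations, we measure welfare in units of the commodity. For $R_i\in\C$, define
$$t_i(y)=\max\{z\in[0,\alpha_i]: y\,R_i\,z\}\ \text{ if } y<\alpha_i,\qquad
s_i(y)=\min\{z\geq\beta_i: y\,R_i\,z\}\ \text{ if } y>\beta_i.$$
Set $t_i(\alpha_i)=+\infty$ if $\alpha_i$ is finite, and $s_i(\beta_i)=-\infty$ if $\beta_i$ is finite. If $R_i$ is single-peaked, the displayed extrema equal $y$. If $R_i$ is continuous, they exist because the sets are closed, contain $y$, and exclude every amount better than $y$. In each case the extremum is the endpoint, on the side of the better amounts, of the indifference interval around $y$. It follows that $t_i$ represents $R_i$ on $[0,\alpha_i]$, that $-s_i$ represents $R_i$ on $[\beta_i,\infty)$, and that, for each $c\in\Rp$,
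\begin{equation}\label{index}
\begin{aligned}
t_i(y)\geq c &\iff y\,R_i\,z \text{ for each } z\in[0,c],\\
s_i(y)\leq c &\iff y\,R_i\,z \text{ for each } z\in[c,\infty).
\end{aligned}
\end{equation}
Both $t_i$ and $-s_i$ are upper semicontinuous. This is immediate if $R_i$ is single-peaked, and follows from \eqref{index} if $R_i$ is continuous.

Call allocation $x$ \textbf{admissible} if $x\leq\alpha$ under excess demand, $x\geq\beta$ under excess supply, and $\alpha\leq x\leq\beta$ in a balanced economy. In these three cases, the \textbf{index} of agent $i$ at $x$ is $t_i(x_i)$, $-s_i(x_i)$, and $+\infty$, respectively.

\medskip
\noindent\textbf{Leximin rule, $\boldsymbol{L}$:} Among the admissible allocations, keep those whose vector of indices, arranged in increasing order, is lexicographically largest. Among these, keep those that minimize $\sum_i x_i^2$.\footnote{\citet{schummer} derive the uniform rule from variance minimization. Here it only breaks ties.} Among these, choose the lexicographically largest $x$, with agents taken in their natural order.

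\section{Maximal domain}

We start with three lemmas. The first carries to rich domains an argument of \citet[Theorems 1 and 2]{ab23}.

\begin{lemma}\label{bound}
A rule on a rich domain satisfies the equal division guarantee and non-obvious manipulability if and only if it meets the equal division lower bound.
\end{lemma}

\begin{proof}
Let $m=\Omega/n$. Under the \emph{guarantee}, $O^\varphi(R^m,\Omega)=\{m\}$. Hence, if $m\,P_i\,\varphi_i(R,\Omega)$, then $R^m$ is an obvious manipulation at $(R_i,\Omega)$.

Conversely, the \emph{lower bound} implies the \emph{guarantee}. It also puts $m$ in every option set, because agent $i$ receives $m$ when all others report $R^m$. No element of $O^\varphi(R_i,\Omega)$ is worse than $m$ according to $R_i$, so no manipulation is obvious.
\end{proof}

The second lemma restricts what a single-peaked agent can receive, whatever the preferences of the others. Its proof repeatedly adds an agent whose peak is equal division, a device that appears, for example, in \citet[Theorem 1]{ab25}.

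\begin{lemma}\label{halving}
Let $\varphi$ be a bilaterally consistent rule on a rich domain that meets the equal division lower bound. Let $x=\varphi(R,\Omega)$ and let $R_i$ be single-peaked. If $x_i<p(R_i)$, then $x_j\leq x_i$ for each $j\in N$. If $x_i>p(R_i)$, then $x_j\geq x_i$ for each $j\in N$.
\end{lemma}

\begin{proof}
Call $y\neq x_i$ a \emph{partner amount} if, in some two-agent economy in which $i$ has preference $R_i$, the rule gives $x_i$ to $i$ and $y$ to the other agent. By \emph{bilateral consistency}, each $x_j\neq x_i$ is a partner amount.

Let $y$ be a partner amount and $m=(x_i+y)/2$. By the \emph{lower bound}, $x_i\,R_i\,m$. Add a third agent with preference $R^m$ to the two-agent economy, and raise the endowment to $3m$. The new agent receives $m$ by the \emph{lower bound}, so the other two receive $x_i$ and $y$ by \emph{bilateral consistency}. Reducing the economy to $i$ and the new agent shows that $m$ is a partner amount.

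By induction, $x_i\,R_i\,\big(x_i+2^{-k}(x_j-x_i)\big)$ for each $j$ and each $k\geq 1$. If $x_j$ and $p(R_i)$ were strictly on the same side of $x_i$, this amount would lie strictly between $x_i$ and $p(R_i)$ for large $k$, contradicting single-peakedness.
\end{proof}

\begin{lemma}\label{lex}
On $\C$, the rule $L$ and the set $B(R,\Omega)$ are well defined, and $\frac{\Omega}{n}\in B(R,\Omega)$. Moreover, $L$ is consistent and always selects a uniform allocation.
\end{lemma}

\begin{proof}
The proof has three steps.

\medskip
\noindent\textbf{Step 1: $\boldsymbol{L}$ is well defined.} The admissible allocations form a nonempty compact set. The $k$-th smallest index is the maximum, over groups of $n-k+1$ agents, of the smallest index in the group, so it is upper semicontinuous in $x$. The maximizers of an upper semicontinuous function on a nonempty compact set form a nonempty compact set. Each successive optimization in the definition of $L$ therefore has a solution, and the last leaves a single allocation.

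\medskip
\noindent\textbf{Step 2: $\boldsymbol{L}$ selects a uniform allocation and $\boldsymbol{\frac{\Omega}{n}\in B(R,\Omega)}$.} This is clear for balanced economies. Assume excess demand. For each allocation $w$, some admissible allocation is at least as good for everyone. To obtain it, replace each $w_i$ by $\min\{w_i,\alpha_i\}$, and then raise coordinates, without passing $\alpha$, until they add up to $\Omega$.

Consequently, if $x=L(R,\Omega)$ were Pareto dominated, it would be dominated by an admissible allocation. That allocation would lower no index and raise one, contradicting the choice of $x$. Hence $x$ is efficient.

Likewise, if some allocation covers $[0,c]$, an admissible one does, and \eqref{index} gives $\min_i t_i(x_i)\geq c$. This minimum is finite because some agent has $x_i<\alpha_i$. By \eqref{index} again, $\lambda$ exists and equals $\min_i t_i(x_i)$, and $x$ covers $[0,\lambda]$. Finally, choose $c$ with $\sum_i\min\{\alpha_i,c\}=\Omega$. Then $c\geq\Omega/n$ and the allocation $(\min\{\alpha_i,c\})_{i\in N}$ covers $[0,c]$, so $\lambda\geq\Omega/n$.

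Under excess supply, replace $w_i$ by $\max\{w_i,\beta_i\}$ and then lower coordinates without passing $\beta$. The same argument shows that $x$ is efficient and covers $[\lambda,\infty)$, where $\lambda=\max_i s_i(x_i)$. The allocation of the form $(\max\{\beta_i,c\})_{i\in N}$ shows that $\lambda\leq\Omega/n$.

\medskip
\noindent\textbf{Step 3: $\boldsymbol{L}$ is consistent.} Let $x=L(R,\Omega)$ and reduce the economy to $N'$. If the reduced economy is not of the same type as the original one, then $x_{N'}=\alpha_{N'}$ or $x_{N'}=\beta_{N'}$, and $x_{N'}$ is its only admissible allocation. If it is of the same type, $x_{N'}$ is admissible for it, and each admissible $y_{N'}$ extends to an admissible allocation $(y_{N'},x_{N\setminus N'})$ of $(R,\Omega)$. Each of the three criteria defining $L$ compares this extension with $x$ exactly as it compares $y_{N'}$ with $x_{N'}$. So $L$ selects $x_{N'}$.
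\end{proof}

We can now identify the domains on which the four properties are compatible.

\begin{theorem}\label{maximal}
Let there be at least three potential agents and let $\D$ be a rich domain. Some rule on $\D$ satisfies efficiency, the equal division guarantee, consistency, and non-obvious manipulability if and only if $\D\subseteq\C$. The same is true with bilateral consistency in place of consistency.
\end{theorem}

\begin{proof}
If $\D\subseteq\C$, Lemma \ref{lex} shows that the restriction of $L$ to $\D$ is \emph{efficient} and \emph{consistent} and meets the \emph{lower bound}. By Lemma \ref{bound}, it satisfies the four properties.

Conversely, let $\varphi$ satisfy the properties, with \emph{bilateral consistency} in place of \emph{consistency}. By Lemma \ref{bound}, it meets the \emph{lower bound}. Suppose that $R_1\in\D$ is not convex. Then $R_1$ is continuous, so it has a continuous utility representation $f$, and there are $a<d<b$ with $f(d)<\min\{f(a),f(b)\}$.

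\medskip
\noindent\textbf{Step 1: There are $\boldsymbol{l<r<q<2r-l}$ such that}
\begin{equation}\label{valley}
f(l)=f(r)>f(y)\ \text{ for each } y\in(l,r),\qquad\text{and}\qquad (2r-l)\,P^q\,r.
\end{equation}
For $c$ strictly between $f(d)$ and $\min\{f(a),f(b)\}$, let
$$l(c)=\max\{y\in[a,d]: f(y)\geq c\},\qquad r(c)=\min\{y\in[d,b]: f(y)\geq c\}.$$
Then $l(c)<d<r(c)$, and $f$ equals $c$ at these two points and is below $c$ between them. Function $l(\cdot)$ is strictly decreasing and $r(\cdot)$ is strictly increasing. Monotone functions have countably many discontinuities, so both are continuous at some $c_0$.

Let $q=2r(c_0)-l(c_0)$. Then $q>r(c_0)$, so $q\,P^q\,r(c_0)$. As $c$ decreases to $c_0$, the amount $2r(c)-l(c)$ tends to $q$ while remaining above it, and $r(c)$ tends to $r(c_0)$. Since $R^q$ is continuous, $l=l(c)$ and $r=r(c)$ are as required for $c>c_0$ close enough to $c_0$.

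\medskip
\noindent\textbf{Step 2: The rule divides equally in the economy $\boldsymbol{((R_1,R^q),2r)}$.} Let $(x_1,x_2)$ be the selected allocation. Since $q>r$, the \emph{lower bound} gives $x_2\geq r$. If $x_2>q$, Lemma \ref{halving} gives $x_1\geq x_2>r$, which is infeasible. Thus $r\leq x_2\leq q$, and so $l<2r-q\leq x_1\leq r$. By \eqref{valley} and the \emph{lower bound} for agent 1, $x_1=r$.

\medskip
\noindent\textbf{Step 3: Concluding.} By \eqref{valley}, the allocation $(l,2r-l)$ leaves agent 1 as well off as $(r,r)$ and makes agent 2 better off. This contradicts \emph{efficiency}.
\end{proof}

Each of the four properties is needed for the impossibility. To see this, take the domain of all continuous preferences with a unique best amount $p(R_i)$, which is rich and not contained in $\C$. A \emph{serial dictatorship} maximizes the agents' welfare lexicographically in a given order, and breaks remaining ties lexicographically by amounts.

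\begin{itemize}
\item Equal division satisfies every property except \emph{efficiency}.

\item The serial dictatorship in the natural order is \emph{efficient}, \emph{consistent}, and \emph{strategy-proof}. It fails only the \emph{equal division guarantee}.

\item Apply that serial dictatorship to the allocations that meet the \emph{lower bound}. This set is compact and closed under Pareto improvements, so the rule is \emph{efficient}. By Lemma \ref{bound}, it fails only \emph{consistency}. Since \emph{consistency} is vacuous with two potential agents, this rule also shows that Theorem \ref{maximal} needs three.

\item Adapting an example of \citet{ab24}, use the serial dictatorship in increasing order of peaks if $\sum_i p(R_i)\geq\Omega$, and in decreasing order otherwise, with ties broken by name. In the first case, nobody receives more than their peak, and agents with peaks at most $\Omega/n$ receive their peaks. In the second, all receive their peaks except the last agent, whose peak is below $\Omega/n$ and who receives more than that peak. So the \emph{equal division guarantee} holds. A reduced economy falls under the same case as the original one unless all its members receive their peaks, so the rule is \emph{consistent}. It is also \emph{efficient}, and fails only \emph{non-obvious manipulability}.
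\end{itemize}

\section{Characterization}

In Step 2 of their proof, \citet{ab24} add many agents with a common peak, and give them discontinuous preferences that force the rule to satiate them. We borrow the enlargement. The next lemma shows that the new agents are satiated whenever their peak lies in $B(R,\Omega)$, with no condition on the shape of their single-peaked preferences.

\begin{lemma}\label{newcomers}
Let $\D\subseteq\C$ be rich, and let $\varphi$ be an efficient and bilaterally consistent rule on $\D$ that meets the equal division lower bound. Let $(R,\Omega)$ have excess demand or excess supply, and let $q\in B(R,\Omega)$. If $k$ new agents with preference $R^q$ are added and the endowment is raised to $\Omega+kq$, then each new agent receives $q$.
\end{lemma}

\begin{proof}
Let $z$ be the allocation selected in the enlarged economy, and let $w$ be an allocation of $(R,\Omega)$ that covers $B(R,\Omega)$.

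Assume excess demand. If a new agent receives less than $q$, then by Lemma \ref{halving} every agent does. As $w$ covers $[0,q]$, the allocation $(w,q,\dots,q)$ then Pareto dominates $z$, a contradiction. So each new agent receives at least $q$. If one receives more, the original agents share less than $\Omega$, and one of them has $z_i<\alpha_i$. This contradicts \eqref{sides}.

Assume excess supply. If a new agent receives more than $q$, then every agent does, and $(w,q,\dots,q)$ Pareto dominates $z$ because $w$ covers $[q,\infty)$. So each new agent receives at most $q$. If one receives less, some original agent has $z_i>\beta_i$, again contradicting \eqref{sides}.
\end{proof}

\begin{theorem}\label{charact}
Let $\A=\mathbb{N}$ and let $\D\subseteq\C$ be rich. A rule on $\D$ satisfies efficiency, the equal division guarantee, consistency, and non-obvious manipulability if and only if it is consistent and always selects a uniform allocation.
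\end{theorem}

\begin{proof}
A rule that selects uniform allocations is \emph{efficient}, and it meets the \emph{lower bound} because $\Omega/n\in B(R,\Omega)$. Lemma \ref{bound} then gives sufficiency.

For necessity, let $\varphi$ satisfy the four properties, and hence the \emph{lower bound}. Let $x=\varphi(R,\Omega)$. If the economy is balanced, $x$ is uniform by \emph{efficiency}. Otherwise, fix $i\in N$ and $q\in B(R,\Omega)$ with $q\neq x_i$. We must show that $x_i\,R_i\,q$.

For any $k\geq1$, add $k$ agents as in Lemma \ref{newcomers}. Each of them receives $q$, so the original agents receive $x$ by \emph{consistency}. There are two cases.

\begin{itemize}
\item[\textbf{1.}] \textbf{$\boldsymbol{R_i}$ is single-peaked.} By Lemma \ref{halving} in the enlarged economy, $x_i$ lies weakly between $q$ and $p(R_i)$. So $x_i\,R_i\,q$.

\item[\textbf{2.}] \textbf{$\boldsymbol{R_i}$ is continuous.} Reduce the enlarged economy to $i$ and the $k$ new agents. By \emph{consistency} and the \emph{lower bound},
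$$x_i\ R_i\ \frac{x_i+kq}{k+1}.$$
Letting $k\to\infty$ gives $x_i\,R_i\,q$.
\end{itemize}
Therefore, $x$ is efficient and covers $B(R,\Omega)$.
\end{proof}

By Remark \ref{plateau}, the theorem of \citet{ab24} is the case in which $\D$ is the set of all single-peaked preferences. In general there are several consistent selections of uniform allocations. We do not enumerate them, but the next result says exactly when they can differ in welfare.

\begin{corollary}\label{cor}
Let $\A=\mathbb{N}$ and let $\D\subseteq\C$ be rich. If every preference in $\D$ is single-plateaued, all rules satisfying the four properties give each agent the same welfare. Otherwise they do not, and none of them is symmetric or strategy-proof.
\end{corollary}

\begin{proof}
The first statement follows from Theorem \ref{charact} and Remark \ref{plateau}.

Suppose that $R_0\in\D$ is not single-plateaued. Then it has a nondegenerate maximal interval of indifference that contains no best amount. Assume first that this interval lies below $\alpha_0$, and let $b$ be its right endpoint. For small $\eta>0$,
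$$(b-\eta)\,I_0\,b\qquad\text{and}\qquad(b+\eta)\,P_0\,b.$$
Let $\varphi$ satisfy the four properties, and let agents 1 and 2, both with preference $R_0$, share $2b$. Both are at least as well off as with $b$. Since $(b+\eta,b-\eta)$ is feasible, \emph{efficiency} makes one of them, say agent 1, strictly better off than with $b$. Agent 1 then receives more than $b$, so agent 2 receives less than $b$ and is exactly as well off as with $b$. Hence $\varphi$ is not \emph{symmetric}. Exchanging the names 1 and 2 throughout gives another rule that satisfies the four properties and yields different welfare.

Now let agent 2 report $R^{b+\eta}$. By the \emph{lower bound}, agent 2 receives at least $b$, so agent 1 is no better off than with $b-\eta$. By \emph{efficiency}, agent 2 must then receive $b+\eta$. This is a manipulation.

If the interval lies above $\beta_0$, let $b$ be its left endpoint and reverse the direction of all comparisons between amounts, replacing $\eta$ by $-\eta$.
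\end{proof}

\section{Finite populations}

On a rich domain of single-peaked preferences, Lemmas \ref{bound} and \ref{halving} and \emph{efficiency} already yield the uniform rule, so three potential agents and \emph{bilateral consistency} suffice \citep[compare][]{dagan}. On the convex domain, Theorem \ref{charact} needs both an infinite population and more than \emph{bilateral consistency}. Giving up either one halves the level secured under excess demand.

\begin{theorem}\label{half}
\leavevmode
\begin{enumerate}
\item[(i)] Let there be at least three potential agents and let $\D\subseteq\C$ be rich. If a rule on $\D$ satisfies efficiency, the equal division guarantee, bilateral consistency, and non-obvious manipulability, then in each economy with excess demand its allocation covers $[0,\frac12\lambda(R,\Omega)]$.

\item[(ii)] Let $\A=\{1,\dots,M\}$ with $M\geq3$, and let $\varepsilon>0$. There are a rule on $\C$ satisfying the four properties and an economy with excess demand in which its allocation does not cover $[0,(\frac12+\varepsilon)\lambda(R,\Omega)]$. The same holds for $\A=\mathbb{N}$ if consistency is weakened to bilateral consistency.
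\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
The rule meets the \emph{lower bound} by Lemma \ref{bound}. Let $x$ be its allocation and $\lambda=\lambda(R,\Omega)$. If no coordinate of $x$ exceeds $\lambda$, an allocation that covers $[0,\lambda]$ is at least as good as $x$ for everyone. By \emph{efficiency}, everyone is indifferent between the two, so $x$ covers $[0,\lambda]$. Assume, then, that $x_j>\lambda$ for some $j$.

Some agent $h$ has $x_h<\alpha_h$, so $x\leq\beta$ by \eqref{sides}. Fix $i\in N$. If $x_i\geq\min\{\alpha_i,\lambda/2\}$, then $x_i$ is at least as good as every amount in $[0,\lambda/2]$. Otherwise $i\neq j$, and we let $m=(x_i+x_j)/2>\lambda/2$. By \emph{bilateral consistency}, the rule selects $(x_i,x_j)$ in the economy $e=((R_i,R_j),2m)$, so $x_i\,R_i\,m$. If $m<\alpha_i$, the conclusion for $i$ follows by monotonicity. It remains to rule out $\alpha_i\leq m$.

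Suppose that $\alpha_i\leq m$. Economy $e$ does not have excess supply because $x\leq\beta$, and it is not balanced because $x_i$ is not a best amount. So it has excess demand, that is, $2m-\alpha_i<\alpha_j$. The allocation $(\alpha_i,2m-\alpha_i)$ therefore covers $[0,2m-\alpha_i]$, and this interval is contained in $B(e)$.

For any $q$ in this interval, add one agent to $e$ as in Lemma \ref{newcomers}. By that lemma and \emph{bilateral consistency}, the three agents receive $x_i$, $x_j$, and $q$. There are two cases.
\begin{itemize}
\item[\textbf{1.}] $\boldsymbol{3\alpha_i\geq 2m}$. Take $q=3\alpha_i-2m$, which lies in the interval because $\alpha_i\leq m$. Equal division in the three-agent economy is $\alpha_i$.
\item[\textbf{2.}] $\boldsymbol{3\alpha_i<2m}$. Take $q=2\alpha_i-x_i$, so that $0<q<2m-\alpha_i$. Equal division in the reduced economy of $i$ and the new agent is $\alpha_i$.
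\end{itemize}
In both cases the \emph{lower bound} gives $x_i\,R_i\,\alpha_i$, contradicting $x_i<\alpha_i$.
\end{proof}

\begin{proof}[Proof of (ii)]
We modify $L$ in one economy, scattering a small surplus so that the worst-off agent can be helped only by collecting all of it. Choose $\delta\in(0,1/M)$ so small that $\gamma=2-(M-1)\delta$ satisfies
\begin{equation}\label{delta}
1+\delta\leq\left(\tfrac12+\varepsilon\right)\gamma.
\end{equation}
Note that $1<\gamma<2$. Let $e^\star$ be an economy with agents $1,\dots,M$ and endowment $2+\delta$. Each agent has a continuous preference with a unique best amount. The preference is strictly decreasing above that amount, and strictly increasing below it except on one interval of indifference. These data, and an allocation $x^\star$, are as follows:
$$\begin{array}{lccc}
\hline
\text{agent} & \text{indifference interval} & \text{best amount} & x^\star\\
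\hline
1 & [0,1] & 1+\delta & \delta\\
2 & [1,\gamma] & \gamma+\delta & \gamma+\delta\\
3,\dots,M & [0,3] & 4 & \delta\\
\hline
\end{array}$$
The economy has excess demand, and $x^\star$ is feasible because $\gamma+M\delta=2+\delta$. Let $\psi$ select $x^\star$ in $e^\star$ and agree with $L$ in every other economy.

\medskip
\noindent\textbf{Step 1: $\boldsymbol{x^\star}$ does not cover $\boldsymbol{[0,(\frac12+\varepsilon)\lambda(e^\star)]}$.} The allocation $(1+\delta,1,0,\dots,0)$ covers $[0,\gamma]$, so $\lambda(e^\star)\geq\gamma$. By \eqref{delta}, the interval in question contains $1+\delta$, which agent 1 prefers to $x_1^\star$.

\medskip
\noindent\textbf{Step 2: $\boldsymbol{\psi}$ is efficient and meets the lower bound.} A Pareto improvement on $x^\star$ must leave agent 2 with $\gamma+\delta$. The others then share $(M-1)\delta<1$, so none of them gains. Also, $(2+\delta)/M<1$, so every agent other than 2 is indifferent between $\delta$ and equal division, while agent 2 receives their best amount. Lemma \ref{lex} handles all other economies. By Lemma \ref{bound}, $\psi$ satisfies the \emph{equal division guarantee} and \emph{non-obvious manipulability}.

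\medskip
\noindent\textbf{Step 3: $\boldsymbol{L}$ selects $\boldsymbol{x^\star_{N'}}$ in the reduction of $\boldsymbol{e^\star}$ to any proper subgroup $\boldsymbol{N'}$.} We may assume $|N'|\geq2$, so the reduced economy has excess demand. If $2\notin N'$, its endowment is below 1. All allocations then have the same indices, and minimizing $\sum_i x_i^2$ gives $\delta$ to each agent.

If $2\in N'$, the endowment is at most $\gamma+(M-1)\delta=2$. Each agent $h\geq3$ has index 3 at every admissible allocation. An admissible allocation that gives agent 1 more than 1 leaves agent 2 with an amount, and an index, below 1. It is discarded, because all indices at $x^\star_{N'}$ are at least 1. At every other admissible allocation agent 1, if present, has index 1. The first criterion of $L$ thus retains exactly the allocations that give $\gamma+\delta$ to agent 2. The second divides the remainder equally, giving $\delta$ to each other agent.

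\medskip
\noindent\textbf{Step 4: Concluding.} If $\A=\{1,\dots,M\}$, then $e^\star$ is not a reduction of any larger economy. Step 3 and the \emph{consistency} of $L$ imply that $\psi$ is \emph{consistent}. If $\A=\mathbb{N}$, use the same construction with any $M\geq3$. As $e^\star$ is not a two-agent economy, the same two facts imply that $\psi$ is \emph{bilaterally consistent}.
\end{proof}

\end{document}
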